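# Prescribing the Bias of Sinkhorn Multidimensional Scaling via Staircase Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the error estimate of Yachimura, Okamoto and Cavallina for Sinkhorn multidimensional scaling can be improved. Let $D$ be the squared distance matrix of $N$ affinely independent points, and let $q$ be any symmetric matrix with zero diagonal and other entries in $(0,1)$. We construct $N$ star-shaped planar polygons whose normalized length measures have squared Wasserstein distances $D_{ij}$ and, for the quadratic cost, Sinkhorn divergences $D_{ij}-\frac12q_{ij}\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. No polygons have coefficients $q_{ij}$ outside $[0,1]$. For measures with at most $n$ atoms, we bound the mean squared error of the $k$-dimensional embedding, after orthogonal alignment, by $\frac14N\lambda_k(\varepsilon\log n)^2/(\lambda_k-\lambda_{k+1})^2$, provided the unregularized Gram matrix has eigenvalues $\lambda_k>\lambda_{k+1}\ge0$. For fixed measures, the constant improves to $1/32$ in the limit $\varepsilon\to0$. Our polygons show that, for every $k$, these are the best constants independent of $N$ and $n$.

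**Key words.** shape space, optimal transport, Sinkhorn divergence, multidimensional scaling, optimal constants

**AMS subject classifications.** 49Q22, 49Q10, 15A42

## 1 Introduction

Which tables of numbers are the mutual distances of points in a Euclidean space? Schoenberg's answer [17] underlies classical multidimensional scaling (MDS), which draws a data set using the leading eigenvectors of a Gram matrix. Wassmap [12] applies MDS to the Wasserstein distances between probability measures.

To visualize shape functionals, Yachimura, Okamoto and Cavallina [20] represent star-shaped curves by their normalized length measures. They replace the squared Wasserstein distance $\mathrm{OT}$ by the Sinkhorn divergence $SD_\varepsilon$ [9, 11], which is cheaper to compute, and call the resulting method Sinkhorn MDS. For $N$ measures with at most $n$ atoms, their Theorem 3.2 bounds the mean squared difference between the two $k$-dimensional embeddings by

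$$
\frac{64\,kN\lambda_1}{(\lambda_k-\lambda_{k+1})^2}(\varepsilon\log n)^2+4k\,\varepsilon\log n, \tag{1.1}
$$

where $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of the Wassmap Gram matrix. The proof estimates each entry of the bias $SD_\varepsilon-\mathrm{OT}$ separately.

One might expect this to lose a great deal. For compactly supported bounded densities on $\mathbb R^d$, Carlier, Pegon and Tamanini [5] showed that the logarithmic terms in $SD_\varepsilon$ cancel, leaving a bias $O(\varepsilon)$. Further regularity gives further cancellation [3, 6, 16]. Length measures, whose optimal transport was studied by Gangbo and McCann [10], are not covered by these results. The classical example of two perpendicular segments, between which every plan is optimal, shows that cancellation can fail for a pair. An embedding, however, depends on all pairs at once. Likewise, the perturbation theory of MDS [2, 18] treats general perturbations without telling us which of them come from regularization. We are therefore led to a question of Schoenberg's type: which tables of numbers are the Sinkhorn biases of a family of shapes?

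In this paper, we first answer this question for polygons, to leading order and up to closure. The coefficient of $-\frac12\varepsilon\log(1/\varepsilon)$ in the bias must lie in $[0,1]$. Conversely, the $\binom N2$ coefficients can be prescribed independently in $(0,1)$, while the Wasserstein distances are prescribed to be those of any nondegenerate Euclidean simplex (Theorem 3.2). The polygons are star-shaped and coincide except on an arbitrarily small fraction of their length. The expansion holds uniformly for $n$ equally spaced samples, with $\frac12\log(1/\varepsilon)$ replaced by $\log\min\{n,\varepsilon^{-1/2}\}$.

We then find the optimal form of (1.1). After an orthogonal alignment, which is necessary in general, the linear term can be deleted and $64k\lambda_1$ can be replaced by $\lambda_k/4$. For fixed measures, $\lambda_k/32$ suffices in the limit $\varepsilon\to0$ (Theorem 4.1). When $N\ge k+2$ is a multiple of four, our polygons approach both bounds up to the factor $(1-1/N)^2$ (Theorem 4.3). We know of no earlier realization theorem for the bias, or lower bound for the error of Sinkhorn MDS.

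Section 2 collects the tools from MDS and optimal transport. Section 3 constructs the polygons, and Section 4 proves the error estimates and their optimality.

## 2 Preliminaries

### 2.1 Classical multidimensional scaling

Let $H=I-\frac1N\mathbf 1\mathbf 1^T$. The Gram matrix of a symmetric $N\times N$ matrix $A$ is $-\frac12HAH$. Fix $1\le k<N$. For a symmetric matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $v_i$, the embedded points are the rows of

$$
X(B):=\big((\lambda_1)_+^{1/2}v_1,\dots,(\lambda_k)_+^{1/2}v_k\big).
$$

We compare embeddings by

$$
d_k(B,B'):=\min_{Q\in O(k)}\|X(B')-X(B)Q\|_F .
$$

Our estimates hold for every choice of eigenvectors. We say that $B$ has a *gap at $k$* if $\lambda_k>\lambda_{k+1}\ge0$, and we write $g=\lambda_k-\lambda_{k+1}$. A Gram matrix has the eigenvalue $0$, so for Gram matrices this is the hypothesis used in [20].

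Let $\mathcal D_N$ be the set of squared distance matrices of $N$ affinely independent points. By [17], taking the Gram matrix is a bijection from $\mathcal D_N$ onto the symmetric matrices that annihilate $\mathbf 1$ and are positive definite on $\mathbf 1^\perp$. In particular, $\mathcal D_N$ is open among the symmetric matrices with zero diagonal.

### 2.2 Tools for perturbation analysis

We need two lemmas with exact constants. The first is related to [2, Theorem 1], which compares positive semidefinite matrices of rank at most $k$. Its proof uses the method of Hoffman and Wielandt [13].

**Lemma 2.1 (Global perturbation bound).** *If $B$ has a gap at $k$ and $B'$ is symmetric, then*

$$
d_k(B,B')^2\le \frac{4\lambda_k}{g^2}\|B'-B\|_F^2 .
$$

*Proof.* Put $x_i=(\lambda_i)_+^{1/2}$ for $i\le k$ and $x_i=0$ otherwise, and let $V=(v_1,\dots,v_k)$. Primes denote the same objects for $B'$. The matrix $P_{ij}=\langle v_i,v_j'\rangle^2$ is doubly stochastic.

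The maximum of $\operatorname{tr}(X(B')^TX(B)Q)$ over $O(k)$ equals its maximum over all contractions. Testing with $Q=V^TV'$ gives the first of the relations

$$
d_k(B,B')^2\le\sum_{i,j}P_{ij}(x_i-x_j')^2,\qquad \|B'-B\|_F^2=\sum_{i,j}P_{ij}(\lambda_i-\lambda_j')^2 .
$$

By Birkhoff's theorem, it suffices to compare the two sums when $P$ is a permutation matrix.

Terms with $i,j>k$ contribute nothing to the first sum. For $i,j\le k$, we have $(x_i-x_j')^2\le(\lambda_i-\lambda_j')^2/\lambda_k$, and $1/\lambda_k\le\lambda_k/g^2$.

The remaining terms can be grouped in pairs $(i,j)$, $(r,s)$ with $i,s\le k<j,r$. Set $y=\max\{\lambda_i,\lambda_s'\}\ge\lambda_k$. The pair contributes at most $2y$ to the first sum. Since $\lambda_s'\ge\lambda_j'$,

$$
|\lambda_i-\lambda_j'|+|\lambda_s'-\lambda_r|\ge y-\lambda_{k+1},
$$

so it contributes at least $(y-\lambda_{k+1})^2/2$ to the second. The ratio $4y/(y-\lambda_{k+1})^2$ is decreasing for $y\ge\lambda_k$, and the lemma follows. ∎

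The second lemma is an expansion of the kind introduced by Sibson [18].

**Lemma 2.2 (Local perturbation formula).** *Let $B$ have a gap at $k$. For symmetric $\Delta$, put $\Delta_{ij}=v_i^T\Delta v_j$ and*

$$
\Theta_B(\Delta):=\sum_{i,j\le k}\frac{\Delta_{ij}^2}{2(\lambda_i+\lambda_j)}+\sum_{j\le k<i}\frac{\lambda_j\Delta_{ij}^2}{(\lambda_j-\lambda_i)^2}.
$$

*Then $d_k(B,B+\Delta)^2=\Theta_B(\Delta)+O(\|\Delta\|_F^3)$ as $\Delta\to0$, uniformly on compact sets of such $B$. Moreover, $\Theta$ is jointly continuous and*

$$
\frac{\lambda_k}{g^2}\Delta_{k,k+1}^2\le\Theta_B(\Delta)\le\frac{\lambda_k}{2g^2}\|\Delta\|_F^2. \tag{2.1}
$$

*Proof.* Work in the basis $(v_i)$, and write $X=X(B)$ and $X'=X(B+\Delta)$. Because of the gap, $B\mapsto XX^T$ is smooth. By the divided difference formula for matrix functions, its differential has entries $\Delta_{ij}$ for $i,j\le k$, entries $\lambda_j\Delta_{ij}/(\lambda_j-\lambda_i)$ for $j\le k<i$, and zero entries for $i,j>k$. It therefore equals $XY^T+YX^T$, where, for $j\le k$,

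$$
Y_{ij}=\frac{\lambda_j^{1/2}\Delta_{ij}}{\lambda_j+\lambda_i}\quad(i\le k),\qquad Y_{ij}=\frac{\lambda_j^{1/2}\Delta_{ij}}{\lambda_j-\lambda_i}\quad(i>k).
$$

Thus $X'X'^T=(X+Y)(X+Y)^T+O(\|\Delta\|_F^2)$. Lemma 2.1, applied to these two matrices of rank $k$, gives $X'=(X+Y)Q+O(\|\Delta\|_F^2)$ for some orthogonal $Q$.

The matrix $X^T(X+Y)$ is symmetric and, for small $\Delta$, positive definite. Hence the identity aligns $X$ and $X+Y$ optimally, and $d_k(B,B+\Delta)=\|Y\|_F+O(\|\Delta\|_F^2)$. Since $\|Y\|_F^2=\Theta_B(\Delta)$, the expansion follows. It exhibits $\Theta_B(\Delta)$ as a locally uniform limit of the continuous functions $t^{-2}d_k(B,B+t\Delta)^2$, which proves continuity.

The lower bound in (2.1) is one term of the sum. For the upper bound, the coefficients in the first sum are at most $\lambda_k/(4g^2)$. Those in the second are at most $\lambda_k/g^2$, and each of its squared entries occurs twice in $\|\Delta\|_F^2$. ∎

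### 2.3 Entropic optimal transport and Sinkhorn divergence

For compactly supported probability measures on a Euclidean space, let

$$
\mathrm{OT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi).
$$

Here $\Pi(\mu,\nu)$ is the set of couplings, and $\mathrm{KL}(\pi)$ is the relative entropy of $\pi$ with respect to $\mu\otimes\nu$. We write $\mathrm{OT}=\mathrm{OT}_0$ and

$$
SD_\varepsilon(\mu,\nu):=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).
$$

We use four standard facts.

- **(F1)** If $\pi$ is a mixture of product probability measures with weights $w_r$, then $\mathrm{KL}(\pi)\le-\sum_r w_r\log w_r$. This follows from the data processing inequality [7].
- **(F2)** For bounded measurable $\Gamma$ and $\pi\in\Pi(\mu,\nu)$,
$$
\int\Gamma\,d\pi+\varepsilon\,\mathrm{KL}(\pi)\ge-\varepsilon\int\log\Big(\int e^{-\Gamma(x,y)/\varepsilon}d\nu(y)\Big)d\mu(x).
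$$
This is the Gibbs inequality for the conditional laws of $\pi$.
- **(F3)** Any two points of the support of an optimal plan for $\mathrm{OT}$ satisfy $\langle x-x',y-y'\rangle\ge0$ [19, Theorem 5.10].
- **(F4)** The quotient $(\mathrm{OT}_\varepsilon-\mathrm{OT})/\varepsilon$ is nonnegative and nonincreasing in $\varepsilon$, being an infimum of such functions.

## 3 Sinkhorn divergences between polygons

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|s-t|$. Let $m_n$ be the uniform probability measure on $\{0,1/n,\dots,(n-1)/n\}$, and let $m_\infty$ be Lebesgue measure. Every translate $m$ of $m_n$ satisfies

$$
\big|m(I)-|I|\big|\le1/n\quad\text{for every arc }I. \tag{3.1}
$$

Throughout this section, $n\in\mathbb N\cup\{\infty\}$, $0<\varepsilon\le1$, and

$$
\ell:=\log\min\{n,\varepsilon^{-1/2}\}.
$$

**Definition 3.1.** A *polygon* is an injective piecewise affine map $\gamma:\mathbb T\to\mathbb R^2$ of constant speed. Its *samples* are the measures $\mu^n=\gamma_\#m_n$, so $\mu^\infty$ is its normalized length measure. A *staircase shape* is a polygon whose edges are parallel to the axes and whose image is the polar graph of a positive continuous function.

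Staircase shapes belong to the shape space of [20]. Let $\mathcal Q_N$ be the set of symmetric $N\times N$ matrices with zero diagonal and all other entries in $(0,1)$.

**Theorem 3.2 (Prescribed distances and biases).** *Let $N\ge2$ and $a_0>0$, and let $K\subset\mathcal D_N\times\mathcal Q_N$ be compact. There is a constant $C$ with the following property. For every $(D,q)\in K$, there are staircase shapes $\gamma_1,\dots,\gamma_N$, which coincide outside a parameter interval of length at most $a_0$, such that for all $i,j,n,\varepsilon$,*

$$
\big|\mathrm{OT}(\mu_i^n,\mu_j^n)-D_{ij}\big|\le Cn^{-2}, \tag{3.2}
$$

$$
\big|SD_\varepsilon(\mu_i^n,\mu_j^n)-\mathrm{OT}(\mu_i^n,\mu_j^n)+q_{ij}\,\varepsilon\ell\big|\le C\varepsilon. \tag{3.3}
$$

**Remark 3.3.** The shapes will share a staircase with step $h$, and an optimal plan from $\gamma_i$ to $\gamma_j$ will shift the parameter by $\sigma_{ij}\approx q_{ij}h$ for $i<j$. This moves a fraction $q_{ij}$ of the mass onto perpendicular edges, where it can be spread out at no transport cost. If the shifts had the form $\sigma_j-\sigma_i$, then $q$ would satisfy the triangle inequality. We must therefore prescribe the failure of optimal maps to compose to the identity around triangles. Such holonomy was studied for Gaussian measures in [1].

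### 3.1 Estimates for general polygons

We first show that the range of $q$ cannot extend beyond $[0,1]$. Edges are taken half-open. For a plan $\pi$ between two polygons, let $p(\pi)$ be the mass that it moves between non-perpendicular edges. The next proof adapts the block approximation of [4].

**Lemma 3.4.** *Let $\mu^n,\nu^n$ be samples of two polygons, and let $\pi$ be optimal for $\mathrm{OT}(\mu^n,\nu^n)$. Then*

$$
\mathrm{OT}_\varepsilon(\mu^n,\nu^n)-\mathrm{OT}(\mu^n,\nu^n)\le p(\pi)\,\varepsilon\ell+C\varepsilon, \tag{3.4}
$$

$$
|\mathrm{OT}_\varepsilon(\mu^n,\mu^n)-\varepsilon\ell|\le C\varepsilon, \tag{3.5}
$$

*where $C$ depends only on the perimeters and the numbers of edges. In particular,*

$$
-\varepsilon\ell-C\varepsilon\le SD_\varepsilon(\mu^n,\nu^n)-\mathrm{OT}(\mu^n,\nu^n)\le C\varepsilon .
$$

*Proof.* We cut $\pi$ into pieces and replace each piece by the product measure with the same marginals. For a piece $\pi'$ of mass $w>0$, the cost changes by

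$$
\frac1w\iint\langle x-x',y-y'\rangle\,d\pi'(x,y)\,d\pi'(x',y'). \tag{3.6}
$$

First cut according to the pair of edges. For a perpendicular pair, (3.6) vanishes and we cut no further. For any other pair, there are two cases.

If $n\le\varepsilon^{-1/2}$, cut according to the value of $x$. There are at most $n$ pieces, and (3.6) vanishes on each.

Otherwise, divide both edges into $\lceil\varepsilon^{-1/2}\rceil$ equal parts. By (F3), the support of $\pi$ on this pair of edges is a nondecreasing or nonincreasing set in the two parameters. It therefore meets at most $2\lceil\varepsilon^{-1/2}\rceil$ cells of the grid. On each cell, (3.6) is at most $C\varepsilon w$.

In both cases a non-perpendicular pair yields at most $4e^\ell$ pieces. The entropy of the weights is thus at most $C+p(\pi)\log(4e^\ell)$, and (F1) gives (3.4). This also gives the upper bound in (3.5).

For the lower bound, fix $x$. On each edge, the superlevel sets of $y\mapsto e^{-|x-y|^2/\varepsilon}$ are intervals. Hence (3.1) gives

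$$
\int e^{-|x-y|^2/\varepsilon}d\mu^n(y)\le C(\sqrt\varepsilon+1/n)\le 2Ce^{-\ell},
$$

and (F2) completes the proof. ∎

### 3.2 Polygons matched by a shift

Optimality of shifts is known for Monge costs on the circle [8]. Our cost has the Monge property only near the diagonal, and only in a degenerate form, so we use explicit dual potentials. The entropic lower bound then comes from the growth of the duality gap, as in [5].

**Lemma 3.5.** *Let $\alpha,\tilde\beta$ be staircase shapes of perimeter $L$, with samples $\mu^n,\nu^n$, and let $\beta=\tilde\beta(\cdot+\sigma)$. Define*

$$
\Gamma(s,t):=2\int_t^s\langle\alpha'(u),\beta(u)-\beta(t)\rangle\,du .
$$

*Suppose that, for some $a,c>0$,*

- *(a) $\int_{\mathbb T}\langle\alpha',\beta\rangle=0$, so that $\Gamma$ is defined on $\mathbb T^2$;*
- *(b) $\langle\alpha'(u),\beta'(w)\rangle\ge0$ whenever $|u-w|\le a$;*
- *(c) $\Gamma(s,t)\ge c$ whenever $|s-t|\ge a$.*

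*Let $p$ be the Lebesgue measure of $P=\{s:\alpha'(s)=\beta'(s)\}$. Then*

$$
\Big|\mathrm{OT}(\mu^n,\nu^n)-\int_{\mathbb T}|\alpha-\beta|^2\Big|\le Cn^{-2},
$$

$$
\big|\mathrm{OT}_\varepsilon(\mu^n,\nu^n)-\mathrm{OT}(\mu^n,\nu^n)-p\,\varepsilon\ell\big|\le C\varepsilon,
$$

*where $C$ depends only on $a,c,L$ and the numbers of edges.*

*Proof.* We may assume $c\le L^2$. Identify plans with couplings of $m=m_n$ and its translate $m'$ by $-\sigma$.

*Step 1: the transport cost.* We have

$$
\Gamma(s,t)=2\int_t^s\!\int_t^u\langle\alpha'(u),\beta'(w)\rangle\,dw\,du. \tag{3.7}
$$

By (b) and (c), $0\le\Gamma(s,t)\le L^2|s-t|^2$ on $\mathbb T^2$. Put

$$
U(s)=\int_0^s\langle\alpha',\beta\rangle,\qquad \varphi=|\alpha|^2-2U,\qquad\psi=|\beta|^2+2U-2\langle\alpha,\beta\rangle .
$$

These functions are periodic by (a), and $|\alpha(s)-\beta(t)|^2=\varphi(s)+\psi(t)+\Gamma(s,t)$. Hence, including the case $\varepsilon=0$,

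$$
\mathrm{OT}_\varepsilon(\mu^n,\nu^n)=\int\varphi\,dm+\int\psi\,dm'+R_\varepsilon,\qquad R_\varepsilon:=\min_\pi\int\Gamma\,d\pi+\varepsilon\,\mathrm{KL}(\pi).
$$

A translation by at most $1/n$ carries $m$ to $m'$, so $0\le R_0\le L^2n^{-2}$.

The functions $\varphi,\psi$ are continuous and piecewise quadratic, with first and second derivatives bounded by $C$ on each piece. In the trapezoidal rule, a cell without a break point has error $O(n^{-3})$, and each of the boundedly many other cells has error $O(n^{-2})$. Since $\varphi+\psi=|\alpha-\beta|^2$, the first assertion follows.

*Step 2: growth of $\Gamma$.* For $0<\rho\le1$, let $T_\rho$ be the set of points at distance greater than $\rho$ from all jumps of $\alpha'$ and $\beta'$. By (3.1), its complement has mass at most $C(\rho+1/n)$ under both $m$ and $m'$. Also, $|m(P)-p|\le C/n$. We claim that

$$
\Gamma(s,t)\ge c\,r^2,\qquad r:=\min\{|s-t|,\rho\}, \tag{3.8}
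$$

in each of the following cases:

- (A) $s\in P\cap T_\rho$, and $t$ is arbitrary;
- (B) $s,t\in T_\rho$, and $\langle\alpha'(s),\beta'(t)\rangle\ne0$.

For $|s-t|\ge a$ this follows from (c). Otherwise, the integrand in (3.7) takes only the values $0$ and $L^2$ on the triangle of integration. In case (A), it equals $L^2$ where $u$ and $w$ are both within $r$ of $s$. In case (B), it equals $L^2$ where $|u-s|+|w-t|<r$. Each of these parts of the triangle has area $r^2/2$, which proves (3.8).

*Step 3: the upper bound.* If $n=\infty$, apply (3.4) to the diagonal coupling, which is optimal by Step 1. If $n<\infty$, take any optimal $\pi$ and put $\rho=n^{-1/2}$. A pair $(s,t)$ on non-perpendicular edges is of one of three types.

1. One of $s,t$ lies outside $T_\rho$. These pairs have mass at most $C\rho$.
2. Both lie in $T_\rho$ and $|s-t|\ge\rho$. By case (B), these pairs have mass at most $R_0/(c\rho^2)\le C/n$.
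3. Both lie in $T_\rho$ and $|s-t|<\rho$. Then $\beta'(t)=\beta'(s)$, so $s\in P$ by (b).

Therefore $p(\pi)\le p+Cn^{-1/2}$. Since $n^{-1/2}\ell\le1$, inequality (3.4) gives $R_\varepsilon-R_0\le p\varepsilon\ell+C\varepsilon$.

*Step 4: the lower bound.* Suppose first that $\varepsilon\ge n^{-2}$, and put $\rho=\varepsilon^{1/4}$. For $s\in P\cap T_\rho$, case (A) and (3.1) give

$$
\int e^{-\Gamma(s,t)/\varepsilon}dm'(t)\le C\sqrt\varepsilon+\frac1n+e^{-c/\sqrt\varepsilon}\le C'e^{-\ell}.
$$

For other $s$, the integral is at most $1$. By (F2),

$$
R_\varepsilon\ge(p-C\varepsilon^{1/4})\,\varepsilon\ell-C\varepsilon .
$$

As $\varepsilon^{1/4}\ell$ is bounded and $R_0\le L^2\varepsilon$, we obtain $(R_\varepsilon-R_0)/\varepsilon\ge p\ell-C$.

For $\varepsilon<n^{-2}$, we have $\ell=\log n$. The same bound then follows from the case $\varepsilon=n^{-2}$ and (F4). ∎

### 3.3 Proof of Theorem 3.2

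We use the maximum norm on pairs of symmetric matrices with zero diagonal. Choose $\delta>0$ so that the closed $\delta$-neighborhood $K'$ of $K$ lies in $\mathcal D_N\times\mathcal Q_N$ and satisfies $\delta\le q_{ij}\le1-\delta$ for $i\ne j$. We first realize each point of $K'$ continuously with error at most $\delta$, and then remove the error. Three small parameters $a,\kappa,h$ will be chosen in this order, uniformly on $K'$.

*Step 1: staircases over an octagon.* Fix $a\le\min\{a_0,\delta^2/32\}$ with $1/(4a)\in\mathbb N$. Let $e_0,e_1,e_2,e_3$ be the unit vectors pointing north, west, south and east, with indices modulo $4$. Put

$$
I_r=\Big[\frac r4+a,\frac{r+1}4-a\Big],\qquad \tau_r=\frac{e_r+e_{r+1}}2,\qquad\omega_r=\frac{e_r-e_{r+1}}2 .
$$

Then $\tau_r\perp\omega_r$ and $|\omega_r|^2=1/2$. Define $\gamma$ by $\gamma(0)=(1/8,0)$, with $\gamma'=e_r$ on $(r/4-a,r/4+a)$ and $\gamma'=\tau_r$ on $I_r$. It parametrizes a convex octagon.

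A *profile* is a continuous function $f$ on $\mathbb T$ that vanishes outside the $I_r$ and is piecewise affine with slopes $\pm1$ on them. Set $\gamma_f=\gamma+f\omega_r$ on $I_r$, and $\gamma_f=\gamma$ elsewhere. On $I_r$, the derivative $\gamma_f'$ is $e_r$ or $e_{r+1}$.

On $[0,1/4]$, the curve $\gamma_f$ runs from $(1/8,0)$ to $(0,1/8)$ by moving north and west. It begins with a northward run and ends with a westward run, each of length at least $a$. Hence $\det(\gamma_f,\gamma_f')\ge a$. The other quadrants are alike, so $\gamma_f$ is a staircase shape of perimeter $1$.

For two profiles, let $\alpha=\gamma_f$ and $\beta=\gamma_{\tilde f}(\cdot+\sigma)$. Opposite directions occur only at parameters at least $2a$ apart. Thus hypothesis (b) of Lemma 3.5 holds if $|\sigma|\le a/2$. For real $s,t$ at distance at most $1/2$, the definition of $\Gamma$ gives

$$
\Gamma(s,t)\ge|\alpha(s)-\alpha(t)|^2-2\|\alpha-\beta\|_\infty .
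$$

Since $\gamma$ is injective, there are $b\in(0,a/2]$ and $c>0$, depending only on $a$, such that (b) and (c) hold whenever (a) holds and

$$
\|f\|_\infty,\ \|\tilde f\|_\infty,\ |\sigma|\le b. \tag{3.9}
$$

Finally, $\langle\omega_r,\gamma\rangle$ is constant on $I_r$, and $f$ vanishes at the endpoints of $I_r$. Expanding the inner product therefore gives

$$
\int_{\mathbb T}\langle\gamma_f',\gamma_{\tilde f}\rangle=\frac12\int_{\mathbb T}f'\tilde f. \tag{3.10}
$$

*Step 2: the profiles.* Let $W=[a,2a]\subset I_0$, and choose $N$ disjoint open subintervals of $W$. Choose smooth functions $\xi_l,\chi_l$ supported in the $l$-th subinterval, with

$$
\int\xi_l^2=2,\qquad\int\xi_l'\chi_l=-2 .
$$

For $(D,q)\in K'$, put $Z=(-\frac12HDH+\mathbf 1\mathbf 1^T)^{1/2}$. This matrix is invertible, and its rows have squared distances $D_{ij}$. Let $\Omega_{ij}=q_{ij}-q_{ij}^2/2$ for $i<j$, and $\Omega_{ij}=0$ otherwise. Define $Y$ by $ZY^T=\Omega$, and set

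$$
F_i=\kappa\sum_lZ_{il}\,\xi_l+\frac h\kappa\sum_lY_{il}\,\chi_l .
$$

Since $\int\xi_l'\xi_l=\int\chi_l'\chi_l=0$ and $\int\chi_l'\xi_l=2$, we have, for $i<j$ and fixed $\kappa$,

$$
\frac12\int F_i'F_j=-h\Omega_{ij},\qquad\frac12\int(F_i-F_j)^2=\kappa^2D_{ij}+O(h). \tag{3.11}
$$

Fix $\kappa>0$ so small that $|F_i'|\le1$ and $|F_i|\le b/2$ on $K'$ for all sufficiently small $h$. Take $h=a/(2J)$, where $J\ge2$ is a large integer.

The set $\Sigma=\bigcup_rI_r\setminus W$ consists of four intervals, with endpoints in $2h\mathbb Z$ and total length $1-9a$. On $\Sigma$, set $f_i(t)=\operatorname{dist}(t,2h\mathbb Z)$ for every $i$.

Divide $W$ into cells of length $h^2$, noting that $a/h^2$ is an integer. On each cell, let $f_i$ agree with $F_i$ at the endpoints and have slope first $+1$ and then $-1$. Then $|f_i-F_i|\le h^2$ on $W$.

This defines profiles $f_i$. The shapes $\gamma_{f_i}$ agree outside $W$ and have $O(h^{-2})$ edges. The switching points depend continuously on $(D,q)$, and hence so does $f_i'\in L^2$. For small $h$, condition (3.9) holds for these profiles and all $\sigma\in[0,h]$.

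*Step 3: the optimal shifts.* Fix $i<j$. For $0\le\theta\le1$, put

$$
G(\theta)=\frac1h\int_{\mathbb T}\langle\gamma_{f_i}'(s),\gamma_{f_j}(s+\theta h)\rangle\,ds .
$$

We have $\int_\Sigma f_i'f_j=0$. On $W$, integration by parts gives

$$
\Big|\int_W(f_i'f_j-F_i'F_j)\Big|=\Big|\int_W f_i'(f_j-F_j)-\int_W(f_i-F_i)F_j'\Big|\le2ah^2 .
$$

By (3.10) and (3.11), it follows that $|G(0)+\Omega_{ij}|\le ah\le a$.

By (b), the derivative $G'(\theta)$ is the measure $p_{ij}(\theta)$ of the set where $\gamma_{f_i}'(s)=\gamma_{f_j}'(s+\theta h)$. Now $\Sigma$ is tiled by steps of length $h$ with alternating directions. The two directions agree on the first fraction $1-\theta$ of each step. They differ on the remainder, except possibly for the last step of each of the four intervals. Hence

$$
(1-9a)(1-\theta)\le p_{ij}(\theta)\le(1-9a)(1-\theta)+9a+4h .
$$

In particular, $G$ is strictly increasing on $[0,1]$, and $|p_{ij}(\theta)-(1-\theta)|\le10a$. Integrating, we obtain

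$$
\Big|G(\theta)-(\theta-q_{ij})\Big(1-\frac{\theta+q_{ij}}2\Big)\Big|\le11a. \tag{3.12}
$$

Since $11a<\delta^2/2$, this gives $G(0)<0<G(1)$. Thus $G$ has a unique zero $\theta_{ij}$, and (3.12) gives $|\theta_{ij}-q_{ij}|\le22a/\delta$. All hypotheses of Lemma 3.5 now hold with $\sigma=\theta_{ij}h$.

*Step 4: exact realization.* Define symmetric matrices with zero diagonal by setting, for $i<j$,

$$
\hat q_{ij}=1-p_{ij}(\theta_{ij}),\qquad \hat D_{ij}=\kappa^{-2}\int_{\mathbb T}|\gamma_{f_i}(s)-\gamma_{f_j}(s+\theta_{ij}h)|^2ds .
$$

Step 3 gives $|\hat q_{ij}-q_{ij}|\le32a/\delta\le\delta$. Since $|\gamma_{f_i}-\gamma_{f_j}|^2=\frac12(f_i-f_j)^2$, relation (3.11) gives $\hat D=D+O(h)$ uniformly on $K'$. Fix $h$ so that this error is also at most $\delta$.

The functions $G$ and $p_{ij}$ are jointly continuous in $(D,q,\theta)$, because translation is continuous in $L^2$. By uniqueness, $\theta_{ij}$ is continuous in $(D,q)$. Thus $\Psi(D,q):=(\hat D,\hat q)$ is continuous on $K'$ and within $\delta$ of the identity.

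Given $x_0\in K$, the map $x\mapsto x_0+x-\Psi(x)$ sends the closed $\delta$-ball about $x_0$ into itself. Brouwer's theorem provides $x$ with $\Psi(x)=x_0$. Take the profiles associated with $x$, and set $\gamma_i=\kappa^{-1}\gamma_{f_i}$.

Dilation preserves the hypotheses of Lemma 3.5, with $c$ replaced by $\kappa^{-2}c$. That lemma gives (3.2), and together with (3.5) it gives (3.3). The constants are uniform on $K$ because $a,\kappa,h$ are fixed. ∎

## 4 Optimal error estimates for Sinkhorn MDS

Given $\mu_1,\dots,\mu_N$, let $B$ and $B_\varepsilon$ be the Gram matrices of $(\mathrm{OT}(\mu_i,\mu_j))$ and $(SD_\varepsilon(\mu_i,\mu_j))$. The Wassmap and Sinkhorn MDS embeddings are $X(B)$ and $X(B_\varepsilon)$. When $B$ has a gap at $k$, put

$$
\mathcal E_\varepsilon:=\frac1N\,d_k(B,B_\varepsilon)^2,\qquad\Lambda:=\frac{N\lambda_k}{(\lambda_k-\lambda_{k+1})^2}.
$$

### 4.1 Upper bounds

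**Theorem 4.1 (Error estimate).** *Suppose that each $\mu_i$ has at most $n$ atoms, where $2\le n<\infty$, and that $B$ has a gap at $k$. Then*

$$
\mathcal E_\varepsilon\le\frac14\,\Lambda\,(\varepsilon\log n)^2\quad\text{for all }\varepsilon>0,\qquad\limsup_{\varepsilon\to0}\frac{\mathcal E_\varepsilon}{\Lambda(\varepsilon\log n)^2}\le\frac1{32}.
$$

*For the samples of fixed polygons whose Gram matrix for $n=\infty$ has a gap at $k$, we also have*

$$
\limsup_{\ell\to\infty}\frac{\mathcal E_\varepsilon}{\Lambda(\varepsilon\ell)^2}\le\frac1{32}.
$$

**Remark 4.2.** In [20], only the signs of the eigenvectors are aligned. For $k=1$ this gives the same error as ours, but for $k=2$ it is insufficient. For three Dirac masses at the vertices of an equilateral triangle, (1.1) vanishes, yet the two eigenbases may differ by a small rotation. Minimizing over $O(k)$ only decreases the error, so our lower bounds apply to either convention.

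*Proof of Theorem 4.1.* Let $E_{ij}=\mathrm{OT}_\varepsilon(\mu_i,\mu_j)-\mathrm{OT}(\mu_i,\mu_j)$ and $\eta=\varepsilon\log n$. Every plan is a mixture of at most $n$ products, so (F1) gives $0\le E_{ij}\le\eta$.

Double centering annihilates matrices of the form $(r_i+r_j)$, and in particular the debiasing terms. Therefore

$$
B_\varepsilon-B=-\tfrac12H\big(E-\tfrac\eta2\mathbf 1\mathbf 1^T\big)H,\qquad\|B_\varepsilon-B\|_F\le\frac{N\eta}4 .
$$

Lemmas 2.1 and 2.2 give the first two assertions.

For polygons, (3.4) allows us to take $\eta=\varepsilon(\ell+C)$. As $\ell\to\infty$, we have $\eta\to0$, and $B$ converges to the Gram matrix for $n=\infty$. Lemma 2.2 gives the last assertion. ∎

### 4.2 Optimality of the constants

**Theorem 4.3 (Lower bounds).** *Let $k\ge1$, and let $N\ge k+2$ be a multiple of four.*

*(i) Let $c<\frac1{32}(1-1/N)^2$. Choose any $\lambda_1\ge\dots\ge\lambda_{N-1}>0$ with $\lambda_k>\lambda_{k+1}$. There are $N$ staircase shapes whose Gram matrix for $n=\infty$ has these nonzero eigenvalues, and whose samples satisfy*

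$$
\mathcal E_\varepsilon\ge c\,\Lambda\,(\varepsilon\ell)^2
$$

*whenever $\ell$ is sufficiently large.*

*(ii) Let $c<\frac14(1-1/N)^2$. For every sufficiently large finite $n$, there are $N$ staircase shapes whose $n$-point samples have a Gram matrix with a gap at $k$ and satisfy*

$$
\mathcal E_\varepsilon\ge c\,\Lambda\,(\varepsilon\log n)^2\quad\text{at }\varepsilon=n^{-2}.
$$

**Remark 4.4.** Since $\ell=\log n$ for $\varepsilon\le n^{-2}$, letting $N\to\infty$ shows that none of the constants in Theorem 4.1 can be lowered. With $n=\infty$, part (i) gives fixed shapes whose error has exact order $\varepsilon^2\log^2(1/\varepsilon)$. Replacing the debiasing terms by any other correction $r_\varepsilon(\mu)+r_\varepsilon(\nu)$ does not help, since it leaves $B_\varepsilon$ unchanged.

*Proof of Theorem 4.3.* Let $z\in\mathbb R^{N/2}$ have equally many entries $\sqrt{2/N}$ and $-\sqrt{2/N}$. Set

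$$
u=\big(\cos\tfrac\pi8,\ \sin\tfrac\pi8\big)\otimes z,\qquad w=\big(-\sin\tfrac\pi8,\ \cos\tfrac\pi8\big)\otimes z .
$$

These are orthonormal vectors in $\mathbf 1^\perp$. All entries of $T=uw^T+wu^T$ equal $\pm\sqrt2/N$. Both the trace of $T$ and the sum of its entries vanish, so exactly half of its off-diagonal entries are positive. If $q^*$ is the indicator matrix of those entries, then

$$
u^T\big(\tfrac12Hq^*H\big)w=\frac14\sum_{i,j}q^*_{ij}T_{ij}=\frac{N-1}{\sqrt{32}}.
$$

Take $q\in\mathcal Q_N$ close to $q^*$, and put $M=\frac12HqH$. Then

$$
\zeta:=\frac{(u^TMw)^2}{N^2}
$$

is positive and as close as we wish to $\frac1{32}(1-1/N)^2$. For the shapes given by Theorem 3.2 with this $q$,

$$
B_\varepsilon-B=\varepsilon\ell M+O(\varepsilon). \tag{4.1}
$$

*(i)* Choose $D\in\mathcal D_N$ whose Gram matrix $B^\infty$ has the given spectrum, with $v_k=u$ and $v_{k+1}=w$. Apply Theorem 3.2 to $(D,q)$. As $\ell\to\infty$, we have $B\to B^\infty$. By (4.1) and Lemma 2.2,

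$$
\frac{\mathcal E_\varepsilon}{\Lambda(\varepsilon\ell)^2}\longrightarrow\frac{g^2\,\Theta_{B^\infty}(M)}{N^2\lambda_k}\ge\zeta .
$$

Choosing $q$ with $\zeta>c$ proves (i).

*(ii)* We arrange for regularization to exchange the $k$-th and $(k+1)$-st eigenvectors. Let $S$ be the orthogonal projection onto $\operatorname{span}\{u,w\}$, and put $M_0=SMS$. On this plane, $M_0$ has orthonormal eigenvectors $x_+,x_-$, with the eigenvalue of $x_+$ exceeding that of $x_-$ by some $s\ge2|u^TMw|>0$.

Choose $k-1$ orthonormal vectors orthogonal to $\mathbf 1,u,w$, and let $U$ have them as columns. Let $B^*$ have eigenvalue $2$ on their span, $1$ on $\operatorname{span}\{u,w\}$, $1/2$ on the remaining part of $\mathbf 1^\perp$, and $0$ on $\mathbf 1$.

Fix $t\in(0,1)$, and put $\varepsilon=n^{-2}$ and $\eta=\varepsilon\log n$. For large $n$, the matrices $B^*-t\eta M_0$ are Gram matrices of elements of one compact subset of $\mathcal D_N$. Apply Theorem 3.2 to these elements and $q$. Since $n^{-2}=\varepsilon=o(\eta)$, the $n$-point samples satisfy

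$$
B=B^*-t\eta M_0+o(\eta),\qquad B_\varepsilon=B^*+\eta(M-tM_0)+o(\eta).
$$

To first order, a multiple eigenvalue splits according to the compression of the perturbation to its eigenspace. When that compression has simple eigenvalues, the perturbed eigenvectors converge to its eigenvectors up to sign [14, Chapter II]. Here the compressions are $-tM_0$ and $(1-t)M_0$. Hence $B$ satisfies

$$
\lambda_k\to1,\qquad g=(ts+o(1))\eta .
$$

The $k$-th eigenvector of $B$ tends to $x_-$, and that of $B_\varepsilon$ tends to $x_+$, up to sign.

Up to orthogonal transformations, the two embeddings therefore converge to $(\sqrt2U,x_-)$ and $(\sqrt2U,x_+)$. Their matrix of inner products is $\operatorname{diag}(2,\dots,2,0)$, so the identity aligns them optimally. Thus $N\mathcal E_\varepsilon\to|x_+-x_-|^2=2$, and

$$
\frac{\mathcal E_\varepsilon}{\Lambda\eta^2}\longrightarrow\frac{2t^2s^2}{N^2}\ge8t^2\zeta .
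$$

Choosing $q$ and $t$ with $8t^2\zeta>c$ completes the proof. ∎

### 4.3 Prescribed pictures in the absence of a gap

For mutually equidistant shapes, all nonzero eigenvalues of $B$ coincide and Wassmap prefers no direction. We show that regularization can then select any of the possible pictures.

**Corollary 4.5.** *Let $Z$ be any $N\times k$ matrix with orthonormal columns in $\mathbf 1^\perp$. There are $N$ staircase shapes whose normalized length measures are at mutual Wasserstein distance $\sqrt2$, and whose Sinkhorn MDS embedding converges to $Z$ as $\varepsilon\to0$, up to orthogonal transformations.*

*Proof.* The rows $z_i$ of $Z$ satisfy $|z_i-z_j|^2\le2$. Apply Theorem 3.2 with $D_{ij}=2$ and $q_{ij}=\frac12-\frac18|z_i-z_j|^2$ for $i\ne j$. For $n=\infty$,

$$
B_\varepsilon=\Big(1-\frac{\varepsilon\ell}4\Big)H+\frac{\varepsilon\ell}8ZZ^T+O(\varepsilon).
$$

Without the remainder, this matrix has the embedding $(1-\varepsilon\ell/8)^{1/2}Z$ and a gap of at least $\varepsilon\ell/8$. By Lemma 2.1, the remainder changes the aligned embedding by $O(1/\ell)$. ∎

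## 5 Conclusions

In this paper, we showed that the leading Sinkhorn biases of star-shaped polygons can be prescribed pair by pair, throughout the interior of their possible range and over any nondegenerate Euclidean simplex of Wasserstein distances. This gave the optimal uniform constants $1/4$ and $1/32$ in the aligned error estimate for Sinkhorn MDS.

For fixed $N\ge k+2$ divisible by four, a factor $(1-1/N)^2$ remains between our upper and lower bounds. Our shapes also have many short edges, and we make no claim that the low-degree Fourier shapes in the experiments of [20] behave in the same way. It would be interesting to know which bias matrices arise from convex curves, and whether the realization theorem has an analogue for MDS on infinite families of shapes, in the framework of [15].

## References

[1] M. Abdelgalil and T. T. Georgiou, *The holonomy of optimal mass transport: the Gaussian-linear case*, arXiv:2408.14707.

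[2] E. Arias-Castro, A. Javanmard, and B. Pelletier, *Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning*, J. Mach. Learn. Res., 21 (2020); arXiv:1810.09569.

[3] C. Cardoso-Perelló, A. González-Sanz, and M. Nutz, *Sharp asymptotics for regularized optimal transport*, arXiv:2607.18191.

[4] G. Carlier, V. Duval, G. Peyré, and B. Schmitzer, *Convergence of entropic schemes for optimal transport and gradient flows*, SIAM J. Math. Anal., 49 (2017), pp. 1385–1418.

[5] G. Carlier, P. Pegon, and L. Tamanini, *Convergence rate of general entropic optimal transport costs*, Calc. Var. Partial Differential Equations, 62 (2023); arXiv:2206.03347.

[6] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré, *Faster Wasserstein distance estimation with the Sinkhorn divergence*, NeurIPS, 2020; arXiv:2006.08172.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

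[8] J. Delon, J. Salomon, and A. Sobolevski, *Fast transport optimization for Monge costs on the circle*, SIAM J. Appl. Math., 70 (2010), pp. 2239–2258.

[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, *Interpolating between optimal transport and MMD using Sinkhorn divergences*, AISTATS, 2019.

[10] W. Gangbo and R. J. McCann, *Shape recognition via Wasserstein distance*, Quart. Appl. Math., 58 (2000), pp. 705–737.

[11] A. Genevay, G. Peyré, and M. Cuturi, *Learning generative models with Sinkhorn divergences*, AISTATS, 2018.

[12] K. Hamm, N. Henscheid, and S. Kang, *Wassmap: Wasserstein isometric mapping for image manifold learning*, SIAM J. Math. Data Sci., 5 (2023), pp. 475–501.

[13] A. J. Hoffman and H. W. Wielandt, *The variation of the spectrum of a normal matrix*, Duke Math. J., 20 (1953), pp. 37–39.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

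[15] S. Lim and F. Mémoli, *Classical multidimensional scaling on metric measure spaces*, arXiv:2201.09385.

[16] S. Pal, *On the difference between entropic cost and the optimal transport cost*, arXiv:1905.12206.

[17] I. J. Schoenberg, *Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert"*, Ann. of Math., 36 (1935), pp. 724–732.

[18] R. Sibson, *Studies in the robustness of multidimensional scaling: perturbational analysis of classical scaling*, J. Roy. Statist. Soc. Ser. B, 41 (1979), pp. 217–229.

[19] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[20] T. Yachimura, J. Okamoto, and L. Cavallina, *Visualizing shape functionals via Sinkhorn multidimensional scaling*, arXiv:2409.14687.
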